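\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\AO}{\mathsf{AO}}
\newcommand{\DT}{\mathsf{D}}
\newcommand{\Hset}{\mathcal{H}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Yset}{\mathcal{Y}}
\newcommand{\Wset}{\mathcal{W}}
\newcommand{\Tree}{\mathcal{T}}
\newcommand{\Fhist}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rel}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\risk}{risk}
\DeclareMathOperator{\cost}{cost}

\title{Noisy Closure for Task-Conditioned Active Observability}
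\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observer pays for each action it applies to a system. It must report a task
label with error probability at most $\alpha$, and may abstain with probability
at most $\beta$. Zhang and Xu characterized the least worst-case expected cost
$\AO_{\alpha,\beta}$ for noiseless systems, bracketed it for noisy ones, and left
the gap open. We close the gap to first order for every finite controlled system.
The state may be hidden, transitions may be random, and actions may be
irreversible. No positivity, mixing, or recurrence is assumed. For all but
countably many $\beta\in(0,1)$, the ratio $\AO_{\alpha,\beta}/\log(1/\alpha)$
converges as $\alpha\to0$, and its limit is the optimal cost of a finite
distinguishing tree in which some nodes repeat a finite-state experiment. The
trees do not depend on $\alpha$. The converse turns an arbitrary policy into such
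a tree, using a dilation theorem for typical blocks of a transcript and an online
sparsification theorem for min-plus matrix products. Examples show that
relative-entropy rates can miss the limit by any factor, and that neither
$\beta=0$ nor the exceptional budgets can be included.
\end{abstract}

\section{Introduction}

For a noiseless machine, the cost of identifying a task label is the cost of the
best adaptive distinguishing tree. For memoryless noisy experiments, it is
governed by Chernoff's max--min divergence. Neither answer applies to a system
that has both memory and noise. An action may destroy the only informative
sensor, the observer may be unable to tell whether this has happened, and a false
hypothesis may explain different parts of the record by different hidden states.

\citet{zhang2026} formalized this cost as the task-conditioned active
observability complexity $\AO_{\alpha,\beta}$. They proved an exact tree formula
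in the noiseless case (their Theorem~3.1). In the noisy case they placed
$\AO_{\alpha,\beta}$ between a pairwise relative-entropy bound and the cost of a
tree of unspecified certified tests (their Corollary~3.4), and they singled out
this gap as the main open problem. We ask for the exact coefficient of
$\log(1/\alpha)$, and for observers that attain it.

Our first contribution is a closure theorem for all finite noisy systems. We add
one kind of node to the distinguishing tree. It repeats a fixed finite-state
experiment a number of times proportional to $\log(1/\alpha)$, and it does not
branch. We show that these trees are first-order optimal among all policies. In
particular, the coefficient exists for all but countably many $\beta>0$. The
matching bounds for controlled sensing that we know of require an observed state
and, when there is memory, positive transition probabilities.

Our second contribution is the method behind the converse. A policy tuned to one
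error level cannot be repeated or slowed down, because the system may not survive
either operation. We show that most short blocks of its transcript can
nevertheless be prolonged indefinitely, at a small one-time risk. We then show
that it suffices to prolong a bounded number of blocks, chosen online. This keeps
the total risk small.

Our third contribution is an explicit observer. Its control is a finite automaton
with counters, and one posterior check certifies its output at every $\alpha$.
Worked examples show that the earlier lower bound can be off by any factor, and
that the restrictions on $\beta$ are necessary.

\section{Problem formulation}
\label{sec:problem}

\subsection{Finite controlled model with hidden state}

Let $Z$, $\Aset$, $\Yset$ be finite sets of states, actions, and observations,
with $n=|Z|$. Action $a$ costs $c(a)\in[c_{\min},c_{\max}]$, where $c_{\min}>0$.
In state $z$ it produces observation $y$ and next state $z'$ with probability
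$K(y,z'\mid z,a)$. The state is not observed. Each of the $m$ hypotheses
$h\in\Hset$ has its own subset $Z_h\subseteq Z$, closed under the dynamics, and an
initial law $\mu_h$ on $Z_h$. The sets $Z_h$ are disjoint, which can always be
arranged by copying states. Put $\mu=\frac1m\sum_h\mu_h$.

A task is a map $\tau:Z\to\Theta$. A policy is a deterministic rule that, after
each history, either acts or stops with a label or with the abstention symbol
$\bot$. A label is wrong if it differs from the value of $\tau$ at the current
state. The policy is $(\alpha,\beta)$-valid if, under every hypothesis, it gives a
wrong label with probability at most $\alpha$ and abstains with probability at
most $\beta$. With $N$ the stopping time and $A_t$ the actions,
\begin{equation}
\AO_{\alpha,\beta}=\inf_{\pi\ \mathrm{valid}}\ \max_{h\in\Hset}\
\E_h^\pi\sum_{t=1}^{N}c(A_t).
\end{equation}
When $\tau$ is constant on each $Z_h$, this is the complexity of
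\citet{zhang2026}. Throughout, $L=\log(1/\alpha)$.

A \emph{letter} is a pair $x=(a,y)$, with matrix $M_x(z,z')=K(y,z'\mid z,a)$. For
a word $w$, let $M_w$ be the product of the matrices of its letters, $c(w)$ its
cost, and $R_w=\{(i,j):M_w(i,j)>0\}$. For a law $b$ on $Z$, written as a row
vector, put $P_b(w)=bM_w\ind$ and $b_w=bM_w/P_b(w)$. We identify a state with its
point mass. Fix a lower bound $p\in(0,1/2]$ on the nonzero values of $K$, and put
$\Lambda=\log(1/p)$. Nonzero entries of $M_w$ are at least $p^{|w|}$, and its row
sums are at most $1$.

We use the min-plus product $(F\otimes G)(i,k)=\min_j\{F(i,j)+G(j,k)\}$, with the
convention $0\cdot\infty=\infty$. For a relation $R$, the matrix $\rel R$ is $0$ on
$R$ and $\infty$ elsewhere. Inequalities between matrices, and subtraction of
scalars, are entrywise.

\subsection{Loops and repetition trees}

A \emph{finite-state experiment} is a deterministic finite automaton that chooses
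actions, reads observations, and may halt after one or more steps.

\begin{definition}[Loop]
A loop is a nonempty set $S\subseteq Z$ together with a finite-state experiment
$\nu$ satisfying two conditions. From every state of $S$, the experiment almost
surely halts with the system in $S$. The powers of the resulting stochastic matrix
$\Pi$ on $S$ converge to a limit $\Pi^\infty$.
\end{definition}

We extend $\Pi$ and $\Pi^\infty$ by zeros to $Z\times Z$. Let $\Wset$ be the set of
complete transcripts of $\nu$ that have positive probability from some state of
$S$. Let $\preceq$ be the reflexive transitive closure of
$\bigcup_{w\in\Wset}R_w$, a preorder on all of $Z$, and let $\sim$ be its
equivalence relation. Put
\[
P_S(w)=\frac1{|S|}\sum_{z\in S}P_z(w),\qquad
W_k(w)=\sum_{i\sim k}\sum_{j\sim k}M_w(i,j).
\]
The loop's cost, divergences, and \emph{rate matrix} are
\begin{equation}
c_\nu=\max_{z\in S}\E_z\,c(w),\qquad
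r(k)=\min_{z\in S}\E_z\log\frac{P_S(w)}{W_k(w)},\qquad
\Gamma(i,j)=\min_{k:\ i\preceq k\preceq j}\frac{r(k)}{c_\nu}.
\label{eq:rates}
\end{equation}
Here $w$ is the transcript of one run of $\nu$, and $\min\varnothing=\infty$. The
length $|w|$ is an absorption time of a finite Markov chain, so it has exponential
tails. Also
\begin{equation}
P_S(w)\ge p^{|w|}/n\quad\text{and}\quad W_k(w)\le n\qquad(w\in\Wset).
\label{eq:crude}
\end{equation}
Hence $c_\nu<\infty$ and $r(k)\in(-\infty,\infty]$. The entry $\Gamma(i,j)$ measures
the evidence per unit cost against hidden paths from $i$ to $j$. The minimum over
$k$ appears because such a path may spend its time in the least informative class
on its way.

\begin{definition}[Repetition tree]
A repetition tree is a finite rooted tree with two kinds of internal nodes. A
\emph{probe node} has an action $a$ and one child for each observation $y$. A
\emph{loop node} has a loop, a weight $s>0$, and one child. Each node $v$ carries
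row vectors $\mu_h^v$ and an evidence profile $\phi^v\in(-\infty,\infty]^Z$. At the
root, $\mu_h^v=\mu_h$, and the profile is $0$ on $\supp\mu$ and $\infty$ elsewhere.
They pass to the children by
\begin{align}
\text{probe:}\quad&(\mu_h^v,\phi^v)\mapsto
(\mu_h^vM_{(a,y)},\ \phi^v\otimes\rel{R_{(a,y)}}),\\
\text{loop:}\quad&(\mu_h^v,\phi^v)\mapsto
(\mu_h^v\Pi^\infty,\ \phi^v\otimes s\Gamma).
\end{align}
A leaf $v$ is \emph{certified} with label $\theta$ if $\phi^v(z)>1$ whenever
$\tau(z)\ne\theta$.
\end{definition}

For a leaf $v$, let $q_h(v)=\mu_h^v\ind$ and let $s(v)$ be the total weight on the
path to $v$. Put $s_{\max}=\max_vs(v)$ and
\begin{align}
\risk(\Tree)&=\max_h\Big[1-\sum_{v\ \mathrm{certified}}q_h(v)\Big],\\
\cost(\Tree)&=\max_h\Big[\sum_vq_h(v)s(v)+\Big(1-\sum_vq_h(v)\Big)s_{\max}\Big].
\label{eq:cost}
\end{align}
A run that enters a loop node outside its set $S$ is \emph{lost}. These formulas
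count it as an abstention and charge it the largest weight. Probe nodes are free,
since their cost stays bounded as $\alpha\to0$. Finally, with
$\inf\varnothing=\infty$, define
\begin{equation}
\DT_\beta=\inf\{\cost(\Tree):\risk(\Tree)<\beta\},\qquad
\DT_{\beta+}=\lim_{\beta'\downarrow\beta}\DT_{\beta'}.
\end{equation}
The function $\beta\mapsto\DT_\beta$ is nonincreasing.

\section{Active observability theory}
\label{sec:theory}

\subsection{Exact noisy characterization}

\begin{theorem}[Noisy closure]
\label{thm:main}
For every finite controlled system, every task, and every $\beta\in(0,1)$,
\begin{equation}
\DT_{\beta+}\le\liminf_{\alpha\to0}\frac{\AO_{\alpha,\beta}}{\log(1/\alpha)}
\le\limsup_{\alpha\to0}\frac{\AO_{\alpha,\beta}}{\log(1/\alpha)}\le\DT_\beta .
\label{eq:main}
\end{equation}
Consequently, for all but countably many $\beta\in(0,1)$,
\begin{equation}
\lim_{\alpha\to0}\frac{\AO_{\alpha,\beta}}{\log(1/\alpha)}=\DT_\beta\in[0,\infty].
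\end{equation}
The first inequality in \eqref{eq:main} also holds for $\beta=0$.
\end{theorem}

In a tree without loops, a leaf is certified exactly when all states consistent
with it share a label. The separating trees of the noiseless theory are thus the
loop-free trees of risk zero, and Theorem~\ref{thm:main} says that loops are the
only addition that noise requires. As $\beta\downarrow0$, both ends of
\eqref{eq:main} tend to $\DT_{0+}$.

\begin{corollary}[A single exceptional budget]
\label{cor:coin}
Suppose some action leaves the state unchanged and returns a fair bit. Then
$\DT_{\beta+}=\DT_\beta$ for all $\beta\in(0,1)$ with at most one exception.
\end{corollary}

\begin{corollary}[Finite certificates]
\label{cor:re}
There is an algorithm that, given a system with rational data and rationals
$\beta$ and $x$, halts with a witnessing tree if and only if $\DT_\beta<x$.
\end{corollary}

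The upper bound in \eqref{eq:main} comes from the observer of
Section~\ref{sec:observer}. The lower bound rests on the next two theorems. All
proofs are in Appendix~\ref{app:proofs}.

\subsection{Dilation of typical blocks}

For a word $u$, let $\Psi_u(i,j)=-\log M_u(i,j)$.

\begin{definition}[Dilatable block]
Let $b^-$ be a law on $Z$ and $u$ a word of length $\ell$ with $P_{b^-}(u)>0$. Put
$\iota=-\log P_{b^-}(u)$ and $b=(b^-)_u$. The pair $(b^-,u)$ is
\emph{$\eta$-dilatable} if $\iota\le(\Lambda+\eta)\ell$ and some loop satisfies
\begin{equation}
\|b\Pi^\infty-b\|_1\le\eta,\qquad
\rel{R_u}\otimes c(u)\Gamma\ \ge\ \Psi_u-\iota-\eta\ell .
\label{eq:dilate}
\end{equation}
\end{definition}

Such a loop can be run after $u$ for as long as desired. It nearly restores the law
of the hidden state, and it gathers evidence against every hidden transition at
nearly the rate that $u$ did.

\begin{theorem}[Block dilation]
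\label{thm:dilation}
Take any sequence of non-stopping policies, indexed by $k$, and integers
$H_k\to\infty$. Run each policy from $\mu$, with letters $X_t$ and posterior state
laws $B_t$. Along some subsequence the following holds. For every $\eta\in(0,1)$
there is an $\ell$ such that, for all large $k$, the expected number of
$t\in\{0,\dots,H_k-1\}$ for which $(B_t,X_{t+1}\cdots X_{t+\ell})$ is not
$\eta$-dilatable is at most $\eta H_k$.
\end{theorem}

\subsection{Online sparsification of evidence}

Each inserted loop adds up to $\eta$ to the risk, so we cannot dilate every block.
Sampling a few blocks independently fails too, because a hidden path can move
between the samples to whichever state explains the next one best. The samples
must be correlated, and they must be chosen without seeing the future.

\begin{theorem}[Online min-plus sparsification]
\label{thm:sparse}
For all $n$ and $\delta>0$ there is $J=J(n,\delta)$ with the following property. For
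every $T\ge1$ there is a randomized rule that reads relations $R_1,R_2,\dots$ on an
$n$-element set and outputs $\lambda_t\ge0$ immediately after reading $R_t$. For every
fixed sequence of at most $T$ matrices $F_t$, with entries in $[0,1]$ on $R_t$ and
$\infty$ elsewhere,
\begin{equation}
\E\lambda_t\le1,\qquad \E\,\#\{t:\lambda_t>0\}\le J,\qquad
\bigotimes_t\lambda_tF_t\ \ge\ \bigotimes_tF_t-\Delta,
\end{equation}
where $\Delta\ge0$ is a random scalar with $\E\Delta\le\delta T$.
\end{theorem}

Since $J$ depends on neither $T$ nor $\eta$, we may take $\eta$ much smaller than
$1/J$. The converse copies the decision tree of a given policy into probe nodes
and inserts loops after the selected blocks.

\section{Certified observer construction}
\label{sec:observer}

For a transcript $w$ and a label $\theta$, let
$Q_\theta(w)=\sum_{z:\tau(z)\ne\theta}(\mu M_w)(z)$. Under the prior $\mu$, the
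posterior probability that $\theta$ is wrong is $Q_\theta(w)/P_\mu(w)$.

\begin{algorithm}[ht]
\caption{Repetition-Tree Observer}
\label{alg:observer}
\begin{algorithmic}[1]
\REQUIRE Repetition tree $\Tree$, error level $\alpha$.
\STATE Start at the root.
\WHILE{the current node is not a leaf}
\STATE At a probe node, take its action and move to the child of the observation.
\STATE At a loop node, run $\nu$ exactly $\lceil sL/c_\nu\rceil$ times and move to
the child. Return $\bot$ at once if the cost spent at this node exceeds
$sL+L^{2/3}$.
\ENDWHILE
\STATE Let $w$ be the full transcript. If the leaf is certified with label
$\theta$ and $Q_\theta(w)\le(\alpha/m)P_\mu(w)$, return $\theta$. Otherwise return
$\bot$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Execution of a repetition tree]
\label{thm:observer}
For every $\alpha\in(0,1)$ and every hypothesis, Algorithm~\ref{alg:observer} gives
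a wrong label with probability at most $\alpha$. As $\alpha\to0$, under every
hypothesis it abstains with probability at most $\risk(\Tree)+o(1)$ and has expected
cost at most $(\cost(\Tree)+o(1))L$.
\end{theorem}

The route through the tree depends on a bounded number of observations. The long
runs of the loops affect only whether the proposed label is released.

\section{Worked examples}
\label{sec:examples}

All actions in this section have unit cost, and the task is to name the hypothesis.

\paragraph{Memoryless experiments.}
Let $Z=\Hset$, let $S=\{h\}$, and let $\nu$ play a fixed list of actions. Then
$\preceq$ is equality, and $r(g)$ is the sum along the list of the divergences from
$h$ to $g$. Maximizing $\min_{g\ne h}\Gamma(g,g)$ over lists is Chernoff's max--min
problem.

\paragraph{Relative-entropy rates do not determine the limit.}
Take two hypotheses and one action. The first step moves the system, visibly and
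independently of the hypothesis, to a sharp or a dull mode with probability $1/2$
each. It then emits independent bits forever. The divergence per bit, in either
direction, is $d_1$ in the sharp mode and $d_0\in(0,d_1)$ in the dull mode.

The lower bound of \citet{zhang2026} is $(1-\beta+o(1))L/d_1$. The transcript
divergence grows at rate $(d_0+d_1)/2$, which would suggest a cost below $2L/d_1$.
Now let $\beta<1/2$. Given the dull mode, a valid policy is $(2\alpha,2\beta)$-valid.
Applying their bound conditionally gives
$\AO_{\alpha,\beta}\ge(\frac12-\beta+o(1))L/d_0$, while the sequential probability
ratio test gives $\AO_{\alpha,\beta}\le(1+o(1))L/d_0$. The coefficient is finite, and
as $d_0\to0$ it exceeds both predictions by an unbounded factor.

\paragraph{The restrictions on $\beta$ are necessary.}
Take two hypotheses and a hidden device that starts unarmed and cold.
\begin{itemize}
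\item \emph{Strike} arms the device permanently with probability $1/2$. It also
turns cold to hot and hot to broken. A broken device stays broken.
\item \emph{Wait} turns hot to cold with probability $1/2$.
\item \emph{Read} reveals the hypothesis if the device is armed and unbroken. It
then breaks the device.
\end{itemize}
All other observations are blank. A policy therefore plays a fixed word before its
first read. Let $f$ be the probability that this read is blank. If $\beta=0$ and
$\alpha<1/2$, validity forces $f\le\alpha$.

A word with $j$ strikes has $f\ge2^{-j}$. A word with $g$ waits between two
consecutive strikes has $f\ge2^{-g}$. With $k=\lceil\log_2(1/\alpha)\rceil$, the word
must thus have length at least $k(k-1)$. Conversely,
$(\text{strike}\cdot\text{wait}^{2k})^{k+1}$ has $f\le2^{-k-1}+k4^{-k}\le\alpha$. Hence
$\AO_{\alpha,0}=\Theta(L^2)$. For each $\beta>0$, one fixed word of this form gives a
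loop-free tree of risk below $\beta$, so $\DT_{0+}=0$.

Now precede the device by a step that visibly destroys the system with probability
$\beta_0\in(0,1)$. For $\alpha<\beta_0$, a valid policy must abstain on this event. Then
$\AO_{\alpha,\beta_0}=\Theta(L^2)$ while $\DT_{\beta_0+}=0$. So any given budget is
exceptional for some system.

\section{Related work}
\label{sec:related}

The complexity $\AO_{\alpha,\beta}$ and the problem treated here are due to
\citet{zhang2026}. For finite systems, Theorem~\ref{thm:main} replaces the two sides
of their noisy sandwich by one quantity, to first order in $\log(1/\alpha)$.

First-order optimal controlled sensing is well understood for memoryless
experiments \citep{chernoff1959,naghshvar2013,nitinawarat2013}. Separating a short
guessing stage from a long confirmation stage goes back to \citet{kiefer1963}, and
\citet{kartik2022} allow an inconclusive decision. The closest result with memory is
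that of \citet{nitinawarat2015}, who treat observed Markov states with positive
transition probabilities and need no abstention. \citet{sethi2026} treat composite
hypotheses for an uncontrolled ergodic chain. For observed states without
recurrence, \citet{raskin2014}, \citet{duan2021}, and \citet{chatterjee2025} decide
whether failure probabilities can be made to vanish, but do not determine the
optimal cost.

For uncontrolled hidden Markov models, \citet{fuh2003} analyzes the sequential
probability ratio test under ergodicity. \citet{darwin2022} analyze it for arbitrary
finite models, through random Lyapunov exponents. Our second example uses the
randomness of the exponent that they point out.

Long-run average control of a hidden chain has a uniform value
\citep{rosenberg2002,venel2016}, which finite-memory strategies approach
\citep{chatterjee2022}. Theorem~\ref{thm:dilation} takes two ideas from this
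literature: passing to an invariant law on beliefs, and restarting a strategy from
finitely many support patterns, called super-supports by \citet{chatterjee2022}.
Corollary~\ref{cor:re} parallels their enumerability result. Our objective is not an
additive reward, since evidence is a minimum over hidden paths, and our loops must
also restore the belief. The proof further uses the idea of subrectangular matrices
\citep{kaijser1975} and the asymptotic stationarity of finite-state channels
\citep{kieffer1981}. We prove the forms we need.

The rank induction in Theorem~\ref{thm:sparse} is modeled on factorization forests
\citep{simon1990a} and their deterministic version \citep{colcombet2007}.
\citet{colcombet2016} approximate long min-plus products by finite descriptions,
offline. We need instead a causal reweighting of the given factors. The device in
our last example is a probabilistic form of a distance automaton with square-root
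growth \citep{simon1990b}.

\section{Limitations}
\label{sec:limits}

The theorem concerns finite alphabets, fixed $\beta$, and the leading term as
$\alpha\to0$. The converse uses compactness, so it gives no convergence rate and no
bound on the size of a good tree. At $\beta=0$ we obtain only the lower bound.

The infimum over trees cannot be computed in general. Let a probabilistic automaton
run silently, and let one destructive read reveal the hypothesis exactly in its
accepting states. Then $\DT_{1/2}=0$ if some word is accepted with probability above
$1/2$. Otherwise $\DT_{1/2}=\infty$, by Theorem~\ref{thm:observer}. Which case holds is
undecidable \citep{madani2003}.

\section{Conclusion}

The tree characterization of active observability survives hidden process noise and
irreversible actions, once the tree may repeat finite-state experiments and the
observer may abstain. Any valid policy can be converted into such a tree with
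arbitrarily small loss in first-order cost and in abstention probability. It remains
open which growth rates $\AO_{\alpha,0}$ can have when abstention is forbidden.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Ranks and rerouting}

For a relation $R$ on $Z$ and $X\subseteq Z$, let
$R[X]=\{i:(i,j)\in R\text{ for some }j\in X\}$, and write $R[j]$ for $R[\{j\}]$.
Products of relations satisfy $(RR')[X]=R[R'[X]]$. The \emph{rank} $\rho(R)$ is the
number of distinct sets $R[X]$. Thus $1\le\rho(R)\le2^n$ and
$\rho(RR')\le\min\{\rho(R),\rho(R')\}$.

A sequence of relations defines a layered graph. The \emph{ancestor set} of vertex
$j$ in layer $t$ is $(R_1\cdots R_t)[j]$. It can only grow along a path.

\begin{lemma}[Rerouting]
\label{lem:reroute}
If $\rho(RR')=\rho(R')$ and $(RR')[j']\subseteq(RR')[j]$, then $R'[j']\subseteq R'[j]$.
\end{lemma}

\begin{proof}
The map $Y\mapsto R[Y]$ sends the family $\{R'[X]\}_X$ onto the family
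$\{(RR')[X]\}_X$. The families have equal size, so the map is injective. It sends
$R'[\{j,j'\}]$ and $R'[j]$ to the same set, so these two sets are equal.
\end{proof}

\subsection{Proof of online min-plus sparsification}

We show by downward induction on $k$ that Theorem~\ref{thm:sparse} holds for inputs
whose total product has rank at least $k$. No input qualifies when $k>2^n$, and all do
when $k=1$. Assume the claim for $k+1$. Fix an integer $q\ge2$ and a number $C\ge1$,
and put $\bar q=q^q$.

\paragraph{The rule.}
Cut the input greedily into \emph{rounds}. A round closes as soon as the product of
its relations has rank at most $k$; the last round may remain open. A closed round
has rank exactly $k$. Any nonempty stretch of a round that omits the closing position
has rank at least $k+1$.

Draw $U,V$ independently and uniformly from $\{0,\dots,q-1\}$. Rounds whose index is
$U$ modulo $q$ are \emph{buffers}, and all their multipliers are $0$. The maximal runs
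of other rounds are \emph{segments}. Number the positions of each segment
$1,2,\dots$, and cut it into \emph{epochs} that start at position $1$ and at the
positions $q^{V+qj}$, $j\ge0$. An epoch starting at $x$ has length at most $\bar qx$.
In a segment of length $y$, the starting positions sum to at most $2y$.

Consider an epoch starting at $x$. Give its round-closing positions the \emph{inner
multiplier} $1$. The other positions form at most $q$ stretches of rank at least
$k+1$. On each stretch, get inner multipliers from an independent copy of the
inductive rule, with horizon $\bar qx$ and accuracy $1/(q^2\bar q)$. Let $J'$ be its
size bound. The errors of these copies have total mean at most $x/q$. Independently,
let $\zeta=1/\varpi$ with probability $\varpi=\min\{1,Cx/T\}$, and $\zeta=0$ otherwise.
In this epoch, $\lambda_t$ is $\zeta$ times the inner multiplier.

The rule is online, and $\E\lambda_t\le1$. The expected number of epochs with $\zeta>0$
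is at most $2C$, so we may take $J=2Cq(J'+1)$.

\paragraph{Reduction to cells.}
Call the last epoch of a segment its \emph{cell}. Let $y$ be the segment's length and
$q^g$ the largest power of $q$ not exceeding $y$. Unless $V\equiv g\pmod q$, at most
$y/q$ positions precede the cell. So on average at most $2y/q$ do. Buffers cover at
most $T/q$ positions on average. Hence at most $3T/q$ positions on average lie outside
cells.

Replace by $0$ all finite entries of the matrices outside cells. This does not raise
$\bigotimes\lambda_tF_t$, and it lowers $\bigotimes F_t$ by at most the number of such
positions. Next replace all inner multipliers by $1$. This raises
$\bigotimes\lambda_tF_t$ by at most the sum over cells of $\zeta$ times the inner
error, which has mean at most $T/q$.

So, up to an error of mean $4T/q$, we may assume that only the cells $v=1,\dots,v_*$
carry costs, and that cell $v$ has the constant multiplier $\zeta_v$. If there is no
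cell we are done. Condition on $U,V$. The cells are then fixed, and the $\zeta_v$ are
independent with mean $1$. Let $y_v$ be the length of cell $v$. If $\varpi_v=1$ then
$\zeta_v=1$. Otherwise
\begin{equation}
y_v\le\bar qT/C,\qquad y_v^2\operatorname{Var}\zeta_v\le y_v\,\bar qT/C .
\label{eq:light}
\end{equation}

\paragraph{Comparison of paths.}
For $v<v_*$, the \emph{span} of $v$ is cell $v$ together with the gap up to the start
of cell $v+1$. The span of $v_*$ runs to the end of the input. For $v<v_*$ and
$I\subseteq Z$, let $f_v(I)\in[0,y_v]$ be the least cost of a path across the span all
of whose vertices have ancestor set $I$. Put $f_v(I)=0$ if there is no such path.

Fix a path $P$ through the whole graph, from $i$ to $j$, with cost $P_v$ in cell $v$.
Call $v<v_*$ \emph{regular} if the ancestor set of $P$ has a constant value $I_v$ on
the span of $v$. The ancestor set is nonempty and changes at most $n-1$ times. So at
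most $n$ cells, including $v_*$, are not regular.

On each regular span, replace $P$ by a path attaining $f_v(I_v)$. These pieces can be
joined at no cost. Indeed, the end of one piece and the start of the next have the
same ancestor set. The gap before this layer contains a closed buffer. Hence both the
gap and the whole prefix ending with it have rank $k$. By Lemma~\ref{lem:reroute}, the
earlier piece can be redirected inside the gap to the start of the next. Also, $i$ is
an ancestor of the start of the first piece.

We obtain a path from $i$ to $j$ with unweighted cost
$\sum_{\rm reg}f_v(I_v)+\sum_{\rm other}P_v$. The weighted cost of $P$ is at least
$\sum_{\rm reg}\zeta_vf_v(I_v)+\sum_{\rm other}\zeta_vP_v$. The regular indices with a
given $I_v$ form an interval. By \eqref{eq:light}, the first cost exceeds the second by
at most
\[
\frac{n\bar qT}{C}+\sum_{I\subseteq Z}2\max_{v'<v_*}
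\Big|\sum_{v\le v'}(1-\zeta_v)f_v(I)\Big|.
\]
This bound does not depend on $P$. By Doob's $L^2$ inequality and \eqref{eq:light}, each
maximum has mean at most $2T\sqrt{\bar q/C}$. Therefore
\[
\E\Delta\le T\Big(\frac4q+\frac{n\bar q}C+2^{n+2}\sqrt{\bar q/C}\Big).
\]
Choose $q$, and then $C$, so that this is at most $\delta T$. \hfill$\square$

\medskip
We record a consequence. Suppose the total relation is nonempty, and let $g_t\in[0,1]$
be scalars. Apply the theorem with $F_t$ equal to $g_t$ on $R_t$. The negative part of
$\sum_t(\lambda_t-1)g_t$ then has mean at most $\delta T$. The sum itself has mean at
most $0$, so
\begin{equation}
\E\Big(\sum_t(\lambda_t-1)g_t\Big)^+\le\delta T .
\label{eq:scalar}
\end{equation}

\subsection{Stationary sequences of letters}

We use the multiplicative ergodic theorem in the following form
\citep[Theorem~1.6]{ruelle1979}. If $(C_t)$ is a stationary sequence of bounded
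$n\times n$ matrices, then almost surely, for every row vector $x$, the limit of
$t^{-1}\log\|xC_1\cdots C_t\|$ exists in $[-\infty,\infty)$. Neither invertibility nor
ergodicity is required. By stationarity, this holds for all starting times at once.

A set of integers is \emph{frequent} if, for each $\xi>0$, it meets $[t,(1+\xi)t]$ for
all large $t$. If a stationary process visits a given measurable set, then almost
surely its visits are frequent. Indeed, the visit frequency exists by Birkhoff's
theorem. On the invariant event where the frequency is zero, the indicator of the set
has integral zero.

Let $(B_t,X_t)_{t\in\mathbb Z}$ be a stationary sequence of laws on $Z$ and letters, with
$P_{B_0}(X_1\cdots X_t)>0$ for all $t$ almost surely. Let
$\Fhist_t=\sigma(B_s,X_s:s\le t)$. Write $M_{s,t}$ and $R_{s,t}$ for the matrix and the
relation of $X_{s+1}\cdots X_t$. For $i\in Z$ and $I\subseteq Z$, put
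\[
G_t(i,I)=\sum_{j:\ R_{0,t}[j]\subseteq I}M_{0,t}(i,j).
\]

\begin{lemma}[Stationary structure]
\label{lem:stationary}
There is an almost surely finite stopping time $t_0\ge0$ such that the following hold
almost surely.
\begin{enumerate}
\item[(a)] For all $\ell\ge t_0$ and $\delta>0$, the times $t$ with $R_{0,t}=R_{0,\ell}$,
$\supp B_t=\supp B_\ell$, and $\|B_t-B_\ell\|_1\le\delta$ are frequent.
\item[(b)] There is $s(t)=t-o(t)$ such that, for all large $t$,
$\rho(R_{s,t})=\rho(R_{0,t})$ whenever $0\le s\le s(t)$.
\item[(c)] The following limits exist, and $\bar\iota\le\Lambda$:
\[
\bar c=\lim\frac{c(X_1\cdots X_t)}t,\quad
\bar\iota=\lim\frac{-\log P_{B_0}(X_1\cdots X_t)}t,\quad
\gamma(i,I)=\lim\frac{-\log G_t(i,I)}t\in[0,\infty].
\]
\item[(d)] $G_t(i,R_{0,t}[j])\le e^{o(t)}M_{0,t}(i,j)$, uniformly in $i,j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal R$ be the finite set of all relations on $Z$. The sets $\mathcal RR_{s,t}$
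decrease as $s\to-\infty$, so they stabilize at an $\Fhist_t$-measurable set
$\mathcal R_t$. We have $\mathcal R_{t+1}=\mathcal R_tR_{t,t+1}$. Thus $|\mathcal R_t|$ is
stationary and nonincreasing, hence constant in $t$. Multiplication by $R_{t,t+1}$ is
therefore a bijection from $\mathcal R_t$ to $\mathcal R_{t+1}$.

Let $t_0$ be the first $t\ge0$ with $R_{0,t}\in\mathcal R_t$. It is finite, because
$\Pr(\mathcal RR_{0,t}=\mathcal R_t)=\Pr(\mathcal RR_{-t,0}=\mathcal R_0)\to1$. Draw $\Xi_0$
uniformly from $\mathcal R_0$ and put $\Xi_t=\Xi_0R_{0,t}$. By the bijections,
$(B_t,X_t,\Xi_t)_{t\ge0}$ is stationary. Its almost sure properties hold for each of the
finitely many choices of $\Xi_0$. For one choice, $\Xi_t=R_{0,t}$ for all $t\ge t_0$.

(a) Apply the remark on frequent visits to the countably many sets that prescribe
$\Xi_t$, the support of $B_t$, and a rational ball containing $B_t$.

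(b) The rank $\rho(R_{0,t})$ is nonincreasing, so it equals some $\rho_*$ from a time
$t_1\ge1$ on. The occurrences of the word $X_1\cdots X_{t_1}$ are frequent. Let $s(t)+1$
be the start of the last occurrence completed by time $t$. For $0\le s\le s(t)$, we get
$\rho_*=\rho(R_{0,t})\le\rho(R_{s,t})\le\rho_*$.

(c) Birkhoff's theorem gives $\bar c$, and the multiplicative ergodic theorem gives
$\bar\iota$. The bound $p^t$ on nonzero entries gives $\bar\iota\le\Lambda$. Let $D_t$ be
the diagonal indicator matrix of $\{j:R_{0,t}[j]\subseteq I\}$. Ancestor sets grow along
paths, so $G_t(i,I)$ is the sum of row $i$ of $M_{X_1}D_1\cdots M_{X_t}D_t$. From time
$t_0$ on, the factors are a fixed function of $(X_t,\Xi_t)$. The multiplicative ergodic
theorem therefore gives $\gamma(i,I)$.

(d) Put $s=s(t)$. By (b) and Lemma~\ref{lem:reroute}, if $R_{0,t}[j']\subseteq R_{0,t}[j]$,
then every state at time $s$ that reaches $j'$ also reaches $j$. Hence
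\[
G_t(i,R_{0,t}[j])\le\sum_{k\in R_{s,t}[j]}M_{0,s}(i,k)\le p^{-(t-s)}M_{0,t}(i,j).\qedhere
\]
\end{proof}

\subsection{Proof of block dilation}

\paragraph{Step 1: a stationary limit.}
Extend the $k$th process $(B_t,X_t)$ to all of $\mathbb Z$ by constants, and shift it by an
independent uniform element of $\{0,\dots,H_k-1\}$. The sequence space is compact, so
the laws converge weakly along a subsequence. The limit is stationary, because a further
unit shift changes the $k$th law by at most $1/H_k$ in total variation. The limit
satisfies
\begin{align}
B_tM_{X_{t+1}}&=P_{B_t}(X_{t+1})B_{t+1},\label{eq:bayes}\\
\E\big[f\,\ind\{X_{t+1}=(a,y)\}\big]&=\E\big[f\,\ind\{A_{t+1}=a\}\,P_{B_t}((a,y))\big]
\label{eq:consistent}
\end{align}
for bounded $\Fhist_t$-measurable $f$. Indeed, \eqref{eq:bayes} is a closed condition.
Identity \eqref{eq:consistent} passes to the limit for continuous $f$ depending on
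finitely many coordinates, and extends by a monotone class argument. In particular,
$P_{B_t}(X_{t+1})>0$ almost surely, and Lemma~\ref{lem:stationary} applies.

We will show that, for each $\eta$, some $\ell$ makes $(B_0,X_1\cdots X_\ell)$
$\eta$-dilatable with probability at least $1-\eta$ in the limit process. This suffices.
For fixed $u$, both $\iota$ and $b$ are continuous in $b^-$. So every $(\eta/2)$-dilatable
pair lies in the interior of the set of $\eta$-dilatable pairs, and the portmanteau
theorem gives the claim.

\paragraph{Step 2: a deterministic continuation.}
Fix $\xi\in(0,1/2)$. Choose $b_*\in(0,1)$ such that, with probability at least $1-\xi$,
all nonzero entries of $B_0$ are at least $b_*$. Write $u=X_1\cdots X_\ell$, $R=R_u$, and
$\iota=-\log P_{B_0}(u)$. Let $E$ be the event that $t_0\le\ell$ and
\begin{equation}
\Big|\frac{c(u)}\ell-\bar c\Big|\le\xi,\qquad
\Big|\frac\iota\ell-\bar\iota\Big|\le\xi,\qquad
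\frac{\Psi_u(i,j)}\ell\le\gamma(i,R[j])+\xi\quad\text{for all }(i,j)\in R .
\label{eq:E}
\end{equation}
By Lemma~\ref{lem:stationary}(c,d), $\Pr(E)\to1$ as $\ell\to\infty$. Fix $\ell$ with
$\Pr(E^c)\le\xi^2b_*$. With probability at least $1-2\xi$, the past up to time $\ell$ is
such that $\Pr(E^c\mid\Fhist_\ell)\le\xi b_*$ and the nonzero entries of $b=B_\ell$ are at
least $b_*$. Fix such a past, outside a null set, and put $S=\supp b$. Since $E$ has
positive conditional probability, $t_0\le\ell$ and $\iota\le(\Lambda+\xi)\ell$.

By \eqref{eq:bayes} and \eqref{eq:consistent}, the conditional law of the future is that
of a randomized policy run from $b$. Drawing its action independently in advance for
every finite history writes this law as a mixture over deterministic non-stopping
policies. Hence there is one such policy $\sigma$ under which, starting from $b$, the
conclusions of Lemma~\ref{lem:stationary} hold almost surely and $E^c$ has probability at
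most $\xi b_*$. Starting from any single $z\in S$, those conclusions still hold almost
surely, and $E$ has probability at least $1-\xi$.

Call a history $w$ of $\sigma$ \emph{feasible} if $P_b(w)>0$. The \emph{type} of a word $w$
is $(RR_w,\supp(bM_w))$, and the \emph{home} type is $(R,S)$. There are finitely many
types, and the type of $wx$ is determined by $x$ and the type of $w$. A
\emph{$\delta$-return} is a feasible $w$ of home type with $\|b_w-b\|_1\le\delta$. By
Lemma~\ref{lem:stationary}(a), $\delta$-returns are almost surely frequent.

\paragraph{Step 3: ancestor sets are conserved.}
We claim that
\begin{equation}
(RR_w)[j]=R[i]\qquad\text{if $w$ is feasible, $i\in S$, and $(i,j)\in R_w$.}
\label{eq:conserve}
\end{equation}
Run $\sigma$ from $b$. The size of the ancestor set of the hidden state is nondecreasing.
If \eqref{eq:conserve} failed for $w$, its mean would have risen by some $\delta_1>0$ at
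time $|w|$. At the first later $\delta$-return, however, its mean is at most
$\sum_jb(j)|R[j]|+n\delta$, the initial mean plus $n\delta$. Taking $\delta<\delta_1/n$ gives
a contradiction.

\paragraph{Step 4: a finite-state experiment.}
For each type $\chi$ of a feasible history, fix a feasible $w_\chi$ of that type. From every
state in its support, $\sigma$ continued after $w_\chi$ almost surely reaches the home type.
Choose $t_\chi$ so that it does so within $t_\chi$ steps with probability at least $1/2$, from
each of these states.

The \emph{recovery routine} works as follows. At type $\chi$, it plays this continuation
until the home type appears or $t_\chi$ steps pass. In the second case it starts again from
the current type. Each of its steps has the same type and letter as a step of a feasible
history. So it meets only feasible types, and by \eqref{eq:conserve} it preserves the
ancestor set of the hidden state. It is finite-state, and its expected duration is bounded
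over all starting types and states.

Given $\delta\le b_*/2$ and a large integer $t$, define $\nu$ as follows. Follow $\sigma$, and
halt at the first $\delta$-return of length in $[t,(1+\xi)t]$. If there is none, run the
recovery routine and halt at the home type. For fixed $\delta$, the probability of using
recovery tends to $0$ as $t\to\infty$. The experiment is finite-state, and every $w\in\Wset$
has the home type and satisfies the identity in \eqref{eq:conserve}. Therefore $\Pi$ is
stochastic on $S$ and block diagonal, with blocks $S_i=\{i'\in S:R[i']=R[i]\}$.

\paragraph{Step 5: the belief is restored.}
Fix $i\in S$. By Lemma~\ref{lem:stationary}(b), there is a feasible $w_i$ with $P_i(w_i)>0$ and
$\rho(RR_{w_i})=\rho(R_{w_i})$. By \eqref{eq:conserve}, all states reached from $S_i$ along $w_i$
have the same ancestor set. State $i$ reaches one of them, so by Lemma~\ref{lem:reroute} it
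reaches all of them. With $b^i$ the restriction of $b$ to $S_i$, this gives
$M_{w_i}(i,\cdot)\ge p^{|w_i|}b^iM_{w_i}$.

For $w\in\Wset$ and $j\in S_i$, \eqref{eq:conserve} gives $(b^iM_w)(j)=P_b(w)b_w(j)$. Sum over
the $\delta$-returns $w$ that extend $w_i$ and at which $\nu$ halts without recovery. For large
$t$, their total probability is at least $P_b(w_i)/2$. Hence, for $j\in S_i$,
\[
\Pi(i,j)\ge p^{|w_i|}\sum_wP_b(w)b_w(j)\ge\delta_0,\qquad
\delta_0=\min_{i\in S}\tfrac14\,p^{|w_i|}P_b(w_i)\,b_*>0 .
\]
The constant $\delta_0$ depends on neither $\delta$ nor $t$.

Thus $\Pi$ contracts by the factor $1-\delta_0$ the $\ell_1$ norm of any vector that sums to zero
on each block. Its powers converge, so $(S,\nu)$ is a loop. The vector $b\Pi-b$ sums to zero on
each block, and its norm is at most $2\delta$ for large $t$. Summing a geometric series gives
$\|b\Pi^\infty-b\|_1\le2\delta/\delta_0$. Fix $\delta$ so that this is at most $\eta$.

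\paragraph{Step 6: the rates are retained.}
Let $E_t$ be the event that $\nu$ halts without recovery, at a transcript $w$ satisfying
\begin{gather*}
\Big|\frac{c(w)}{|w|}-\frac{c(u)}\ell\Big|\le2\xi,\qquad
\frac{-\log P_S(w)}{|w|}\le\frac\iota\ell+2\xi,\\
\frac{-\log\big(p^{-\ell}G_{\ell+|w|}(i_0,R[j])\big)}{|w|}\ge\frac{\Psi_u(i_0,j)}\ell-2\xi
\quad\text{for all }(i_0,j)\in R .
\end{gather*}
We have $P_S(w)\ge P_b(w)/n$. So on $E$, by \eqref{eq:E}, these inequalities hold for all
sufficiently long histories. For large $t$, the event $E_t$ therefore has probability at least
$1-2\xi$ from each $z\in S$. Also $\E_z[|w|;E_t^c]\le2\xi(1+\xi)t+O(1)$.

Suppose $(i_0,i)\in R$ and $i\preceq k\preceq j$. Since $RR_w=R$ for all $w\in\Wset$, the map
$j\mapsto R[j]$ is monotone for $\preceq$. Thus $i_0\in R[k']\subseteq R[j]$ for every $k'\sim k$.
In particular $(i_0,j)\in R$ and $M_u(i_0,k')\ge p^\ell$. On $E_t$ it follows that
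\[
W_k(w)\le p^{-\ell}\sum_{k'\sim k}M_{uw}(i_0,k')\le p^{-\ell}G_{\ell+|w|}(i_0,R[j]).
\]
Use these bounds on $E_t$, where $t\le|w|\le(1+\xi)t$, and use \eqref{eq:crude} off $E_t$. For
large $t$ we get
\[
\frac{c_\nu}t=\frac{c(u)}\ell+O(\xi),\qquad
\frac{r(k)}t\ge\frac{\Psi_u(i_0,j)-\iota}\ell-O(\xi).
\]
The constants depend only on the system, because $c(u)/\ell\in[c_{\min},c_{\max}]$ and both
$\Psi_u(i_0,j)/\ell$ and $\iota/\ell$ lie in $[0,\Lambda+1]$. For small $\xi$, dividing gives
\[
c(u)\,r(k)/c_\nu\ge\Psi_u(i_0,j)-\iota-O(\xi)\ell .
\]
Minimizing over $i$ and $k$ gives the second inequality in \eqref{eq:dilate}, provided $\xi$ was
chosen small in terms of $\eta$ and the system. If also $2\xi\le\eta$, then $(B_0,u)$ is
$\eta$-dilatable with probability at least $1-\eta$. \hfill$\square$

\subsection{Proof of the execution theorem}

By the final check, a wrong label has probability at most $\alpha/m$ under $\mu$. So it has
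probability at most $\alpha$ under each hypothesis.

For each loop, choose finite numbers $r'(k)<r(k)$, constant on classes. Let $\Gamma'$ and $\phi'$
be the rate matrices and profiles computed from $r'$. Certification is a finite set of strict
inequalities. We can therefore choose $r'$ so that every certified leaf stays certified, with the
same label.

Consider a loop node entered in $S$, with transcripts $w_1,\dots,w_g$, where
$g=\lceil sL/c_\nu\rceil$. Truncate $\log(P_S(w_t)/W_k(w_t))$ from above at a large constant. Given
the past and the hidden state at the start of run $t$, the truncated variable has mean at least
$r'(k)$ and bounded variance. Likewise, $c(w_t)$ has conditional mean at most $c_\nu$ and
exponential tails. By Kolmogorov's maximal inequality for martingales, the following hold with
probability $1-o(1)$:
\begin{itemize}
\item the cost limit of the node is not exceeded;
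\item every $|w_t|$ is at most $L^{2/3}$;
\item for every $k$ and every interval $I$ of indices,
$\sum_{t\in I}\log(P_S(w_t)/W_k(w_t))\ge|I|\,r'(k)-L^{2/3}$.
\end{itemize}

Expand $M_{w_1\cdots w_g}(i,j)$ over the hidden states between runs. These states increase for
$\preceq$, so their class changes in at most $n-1$ runs. There are $O(g^n)$ choices for these runs
and for the sequence of classes. For each choice, a run that stays in the class of $k$ contributes a
factor at most $W_k(w_t)$. A run that changes class contributes at most $n$, which is at most
$e^{O(L^{2/3})}P_S(w_t)$ by \eqref{eq:crude}. Hence
\[
M_{w_1\cdots w_g}(i,j)\le\exp\big(-sL\,\Gamma'(i,j)+O(L^{2/3})\big)\prod_tP_S(w_t).
\]

For a full transcript $w$ ending at a leaf $v$, let $\widetilde P(w)$ be the product of
$1/|\Yset|$ for each probe and $P_S(w_t)$ for each run of a loop. Multiply the bounds along the
path. Outside lost runs and an event of probability $o(1)$,
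\[
(\mu M_w)(z)\le\widetilde P(w)\exp\big(-L\,\phi'^{\,v}(z)+O(L^{2/3})\big)\qquad(z\in Z).
\]
The values $\widetilde P(w)$ sum to at most $1$. So the event $P_\mu(w)<\widetilde P(w)/L$ has
probability at most $1/L$ under $\mu$, and at most $m/L$ under each hypothesis. Outside these
events, the final check succeeds at every certified leaf once $L$ is large.

Since $\Pi^g\to\Pi^\infty$, the probability under $h$ of reaching $v$ without being lost tends to
$q_h(v)$. Such a run costs at most $s(v)L+O(L^{2/3})$, and every run costs at most
$s_{\max}L+O(L^{2/3})$. Both remaining claims follow. \hfill$\square$

\subsection{Proof of the noisy closure theorem}

The last inequality in \eqref{eq:main} follows from Theorem~\ref{thm:observer}. The limit statement
follows from \eqref{eq:main}, because a monotone function has countably many discontinuities.

For the first inequality, let $\beta\in[0,1)$ and let $\kappa$ be any finite number above the lower
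limit. Along a sequence $\alpha\to0$, there are valid policies $\pi$ with worst-case expected cost at
most $\kappa L$. Fix $\varepsilon\in(0,1)$. We build a tree with
\begin{equation}
\risk(\Tree)\le\beta+(2m+1)\varepsilon,\qquad
\cost(\Tree)\le(1+\varepsilon)(\kappa+\varepsilon)+m\varepsilon .
\label{eq:goal}
\end{equation}
Letting $\varepsilon\to0$ then gives $\DT_{\beta'}\le\kappa$ for every $\beta'>\beta$, as required.

\paragraph{Truncation.}
Put $H=\lceil\kappa L/(\varepsilon c_{\min})\rceil$ and
$s_*=2(\kappa c_{\max}/(\varepsilon c_{\min})+2)$. Let $w$ be the transcript of $\pi$ up to time
$\min\{N,H\}$. Call $w$ \emph{decisive} if $\pi$ stops there with a label $\theta$ and
$Q_\theta(w)\le(\alpha/\varepsilon)P_\mu(w)$.

By Markov's inequality, $\Pr_h(N>H)\le\varepsilon$. The sum of $Q_\theta(w)$ over transcripts ending in
a label is at most $\alpha$. So those violating the bound on $Q_\theta$ have probability at most
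$\varepsilon$ under $\mu$. Hence
\begin{equation}
\Pr\nolimits_h(w\text{ is not decisive})\le\beta+(m+1)\varepsilon .
\label{eq:decisive}
\end{equation}

\paragraph{Blocks.}
Let $\delta,\eta\in(0,1)$ be constants, to be fixed below. Continue each $\pi$ after stopping with a
fixed action, and apply Theorem~\ref{thm:dilation} with the horizons $H$. We get a subsequence and a
block length $\ell$. Call a block \emph{bad} if it is not $\eta$-dilatable from the posterior at its
start. For small $\alpha$, some residue class of starting times modulo $\ell$ contains at most
$\eta H/\ell$ bad blocks in expectation under $\mu$.

Cut $w$ at the times in this class, as $w=u_{\rm in}u_1u_2\cdots u_{\rm out}$. Each $u_t$ has length
$\ell$, and the two end pieces are shorter. Let $n_{\rm bad}$ be the number of bad $u_t$. For a dilatable
block, let $\Psi_t=\Psi_{u_t}$ and let $\iota_t$ be its value of $\iota$. For a bad block, let
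$\Psi_t=\rel{R_{u_t}}$ and $\iota_t=0$.

Feed the relations $R_{u_t}$ to the rule of Theorem~\ref{thm:sparse}, with $T=\lceil H/\ell\rceil$,
accuracy $\delta$, and a random seed independent of $w$. Let $\Delta$ be its error for the matrices
$F_t=\Psi_t/(\Lambda\ell)$.

\paragraph{The tree.}
Fix the seed. Copy the decision tree of $\pi$, cut at depth $H$, into probe nodes. Make histories of
probability zero into leaves. After each dilatable block $u_t$ with $\lambda_t>0$, insert a loop satisfying
\eqref{eq:dilate}, with weight $(1+\varepsilon)\lambda_tc(u_t)/L$. Skip the insertion if it would raise the
total weight on the path above $s_*$. Each $\lambda_t$ depends only on the seed and the history so far, so
this is a repetition tree. Its leaves correspond to the transcripts $w$.

\paragraph{Evidence at a leaf.}
Let $\phi^0$ be the root profile, and put
\[
f_\lambda=\phi^0\otimes\rel{R_{u_{\rm in}}}\otimes\bigotimes_t\lambda_t\Psi_t\otimes\rel{R_{u_{\rm out}}}.
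\]
Let $f_1$ be the same vector with all multipliers equal to $1$. Then $f_\lambda\ge f_1-\Lambda\ell\Delta$.

Suppose $w$ is decisive with label $\theta$, and $\tau(z)\ne\theta$. Let $\mu_{\min}$ be the least nonzero
entry of $\mu$. If $f_1(z)$ is finite, a sequence of states attaining it gives the first inequality in
\[
\mu_{\min}\,p^{\ell(n_{\rm bad}+2)}e^{-f_1(z)}\le(\mu M_w)(z)\le\frac\alpha\varepsilon P_\mu(w)
\le\frac1\varepsilon\exp\Big(-L-\sum_t\iota_t\Big).
\]
The last inequality holds because $P_\mu(w)$ is a product of conditional probabilities that includes the
factors $e^{-\iota_t}$. If no insertion was skipped on the path, \eqref{eq:dilate} shows that the leaf's
profile satisfies
\[
\phi(z)\ge\frac{1+\varepsilon}L\Big(f_\lambda(z)-\sum_t\lambda_t(\iota_t+\eta\ell)\Big)
\ge(1+\varepsilon)\Big(1-\frac{\mathcal E}L\Big),
\]
where
\[
\mathcal E=\Lambda\ell(\Delta+n_{\rm bad}+2)+\Big(\sum_t(\lambda_t-1)\iota_t\Big)^+
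+\eta\ell\sum_t\lambda_t+\log\frac1{\varepsilon\mu_{\min}} .
\]
The weights proposed on the path sum to at most $(1+\varepsilon)(c(w)+\mathcal E')/L$, where
$\mathcal E'=(\sum_t(\lambda_t-1)c(u_t))^+$.

Call any transcript $w$ \emph{accurate} for the seed if $\mathcal E+\mathcal E'\le\varepsilon L/2$. For large
$L$, an accurate transcript has total weight at most $(1+\varepsilon)(c(w)/L+\varepsilon)\le s_*$, so nothing is
skipped. If it is also decisive, its leaf is certified, since $(1+\varepsilon)(1-\varepsilon/2)>1$.

\paragraph{Choice of constants and seed.}
Average over the seed and over $w$ under $\mu$. Theorem~\ref{thm:sparse} and \eqref{eq:scalar} give
\[
\E(\mathcal E+\mathcal E')\le C_1(\delta+\eta)H+O(1).
\]
Here $C_1$ depends only on the system, and the last term is bounded as $\alpha\to0$. So $w$ is inaccurate with
probability at most $C_2(\delta+\eta)+o(1)$, where $C_2$ depends only on the system, $\kappa$, and $\varepsilon$.
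The number $n_{\rm loop}$ of loops on the path has mean at most $J(n,\delta)$.

Choose $\delta$, and then $\eta$, so that $C_2(\delta+\eta)+\eta J(n,\delta)<\varepsilon/s_*$. For a small enough
$\alpha$ in the subsequence, some seed satisfies
\begin{equation}
\Pr\nolimits_\mu(w\text{ is inaccurate})+\eta\,\E_\mu n_{\rm loop}\le\varepsilon/s_* .
\label{eq:seed}
\end{equation}
Let $\Tree$ be the tree for this $\alpha$ and this seed.

\paragraph{Leaf probabilities.}
At a node $v$, compare $\mu^v=\frac1m\sum_h\mu_h^v$ with $\bar\mu^v=\mu M_{w(v)}$, where $w(v)$ lists the probe
letters above $v$. A probe node does not increase the $\ell_1$ distance between them, summed over its children. By
\eqref{eq:dilate}, a loop node increases it by at most
$\|\bar\mu^v\Pi^\infty-\bar\mu^v\|_1\le\eta P_\mu(w(v))$. The distance summed over leaves is therefore at most
$\eta\,\E_\mu n_{\rm loop}$. All the matrices preserve the sets $Z_h$, so
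\[
\sum_{v\ \mathrm{leaf}}\big|q_h(v)-P_{\mu_h}(w(v))\big|\le m\eta\,\E_\mu n_{\rm loop}.
\]
Also $\Pr_h(w\text{ is inaccurate})\le m\Pr_\mu(w\text{ is inaccurate})$. Together with \eqref{eq:decisive} and
\eqref{eq:seed}, this gives the risk bound in \eqref{eq:goal}.

The bracket in \eqref{eq:cost} equals $s_{\max}-\sum_vq_h(v)(s_{\max}-s(v))$, and $s_{\max}\le s_*$. Hence it is at most
\[
(1+\varepsilon)\Big(\frac{\E_hc(w)}L+\varepsilon\Big)
+s_*m\Big(\Pr\nolimits_\mu(w\text{ is inaccurate})+\eta\,\E_\mu n_{\rm loop}\Big).
\]
Since $\E_hc(w)\le\kappa L$, \eqref{eq:seed} gives the cost bound in \eqref{eq:goal}. \hfill$\square$

\subsection{Proofs of the corollaries}

For Corollary~\ref{cor:coin}, let $\bar\kappa(\beta)$ be the upper limit in \eqref{eq:main}. One toss of the coin mixes
two policies equally, at bounded cost. So $\bar\kappa$ is midpoint convex as well as nonincreasing. It is therefore
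continuous on $(0,1)$, except possibly at the point where it changes from infinite to finite. For
$\beta'<\beta<\beta''$, Theorem~\ref{thm:main} gives
\[
\bar\kappa(\beta'')\le\DT_{\beta''}\le\DT_{\beta+}\le\DT_\beta\le\DT_{\beta'+}\le\bar\kappa(\beta').
\]
Hence $\DT_{\beta+}=\DT_\beta$ wherever $\bar\kappa$ is continuous. \hfill$\square$

\medskip
For Corollary~\ref{cor:re}, the weights of a witnessing tree can be made rational, because all the relevant
inequalities are strict. The loop conditions and the preorder $\preceq$ can be read off finite graphs. The quantities
$\Pi$, $\Pi^\infty$, $c_\nu$, and $\E_z|w|$ are rational and are obtained from finite linear systems. By
\eqref{eq:crude},
\[
\log\frac{P_S(w)}{W_k(w)}+\Lambda|w|+2\log n\ge0 .
\]
Partial sums over $w$ therefore give computable lower bounds converging to $r(k)$. So every certified leaf is
eventually recognized as certified. Run this computation for all trees with rational weights in parallel, and halt when
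one is shown to have risk below $\beta$ and cost below $x$. \hfill$\square$

\end{document}
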